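# Backtracking with Unit Propagation on Random k-SAT Is Hardest at the Satisfiability Threshold for Large k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments have long indicated that backtracking search is hardest where random instances change from satisfiable to unsatisfiable. We prove this for random $k$-SAT, for every sufficiently large fixed $k$, and for backtracking with unit propagation and a fixed order of variables and values (ordered DPLL). The exponent of the typical search cost has a unique maximum as a function of $r$, the ratio of clauses to variables. The maximum lies exactly at the satisfiability threshold $r_k$, and near it the exponent falls by an amount of order $|r-r_k|$ on both sides. Consequently the ratio that maximizes the median cost converges to $r_k$. For every $k\ge3$ we also show that, below the threshold, the algorithm typically visits only an exponentially small fraction of its full search tree, with a rate at least proportional to $r_k-r$.

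## 1. Introduction

A *formula* on Boolean variables $x_1,\dots,x_n$ is a conjunction of clauses. A *$j$-clause* is a disjunction of $j$ literals, which occupy its $j$ *positions*. A *solution* is an assignment that makes a literal true in every clause. A *prefix* is an assignment to the first $i$ variables, where $0\le i\le n$.

*Unit propagation* extends a partial assignment by the following rule: whenever a clause has no true literal and exactly one unassigned position, the literal in that position is made true. It *fails* if all the literals of some clause become false. We study the following form of the Davis–Putnam–Logemann–Loveland procedure.

*Algorithm: Ordered DPLL*

*Input: A formula $F$*

*Output: A solution of $F$, or "unsatisfiable"*

*Call Search on the empty prefix, and output "unsatisfiable" if the call returns. Search$(\sigma)$ does the following.*

*1. If unit propagation from $\sigma$ fails, return.*

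*2. If $\sigma$ has length $n$, output $\sigma$ and halt.*

*3. Call Search$(\sigma0)$, then Search$(\sigma1)$, and return.*

A prefix that passes step 1 is a *node*. Let $Z(F)$ be the number of all nodes, and $T(F)$ the number visited before the algorithm halts. Thus $T\le Z$, with equality if $F$ is unsatisfiable. The usual implementation stores forced values and skips forced variables. Its running time agrees with $T$ up to a polynomial factor.

**Random $k$-SAT, $F(n,m)$**

Step 1. *Draw $m$ sets of $k$ variables, uniformly and independently.*

Step 2. *Turn each set into a clause by negating each of its variables independently with probability $1/2$.*

For each $k\ge3$ there is a *threshold* $r_k$ with the following property. If $m/n\to r$, then $F(n,m)$ is satisfiable with high probability (w.h.p., that is, with probability tending to 1) when $r<r_k$, and unsatisfiable w.h.p. when $r>r_k$. This was proved for large $k$ by Ding, Sly and Sun [11], and for all $k$ by Carenini [5] and OpenAI [18]. See [13] for an exposition and [3] for the value. We have $0<r_k\le2^k\ln2$, and $r_k\to\infty$ with $k$.

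Cheeseman, Kanefsky and Taylor [7] and Mitchell, Selman and Levesque [16] observed that search cost peaks near such thresholds. Xu and Li [19] analysed backtracking without propagation on Model GB, which includes random $k$-SAT. They proved that the average size of the full tree is exponential and that its exponent decreases with $r$. They pointed out that such an analysis cannot explain the peak in the cost of deciding satisfiability, and proposed this as the next problem.

The rigorous results known to us describe the two sides of the peak without locating it. At small ratios little or no backtracking is needed [6], [12]. Above the threshold the cost is exponential [8], with an exponent that tends to zero as $r\to\infty$ [4]. Exponential cost also occurs well below the threshold [1]. Monasson [17] calculated the expected size of the full DPLL tree under random branching, and that of the decision tree at large ratios. Experiments show that the cost profile depends on the solver [9].

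The closest work is that of Cocco and Monasson [10], who obtained the whole profile for $k=3$ by non-rigorous methods. In their picture, the cost of a hard satisfiable instance is the cost of refuting the first unsatisfiable formula met along the first branch. That picture guides our proof.

We measure hardness by the typical cost, as experiments that report medians do. Our main result is the following. For every sufficiently large $k$ there are a constant $C$ and a sequence $\omega_n$ such that, if $m/n\to r\in[0,\infty)$ and $\varepsilon>0$, then w.h.p.

$$\omega_n-C|r-r_k|-\varepsilon\ \le\ \frac1n\ln T(F(n,m))\ \le\ \omega_n-4^{-k}\min\{1,|r-r_k|\}+\varepsilon. \tag{1}$$

So the instances at any other fixed ratio, however close, are exponentially easier for this algorithm than those at $r_k$.

The proof compares two effects of lowering the ratio from $r_k$ to $e^{-\delta}r_k$, where $\delta\le1$. The exponent of the full tree rises by at most $35\delta(\ln k)/k$. At the same time the search stays inside one subtree, which lowers the exponent by at least $\delta\ln2/(20\sqrt k)$. Both estimates must remain linear as $\delta\to0$, so bounds with any fixed error would not suffice. We obtain both from one recursive argument. The effect of fixing a variable is bounded by the effects of the clauses it shortens, and these are bounded by a constant plus a small multiple of the effect of fixing another variable.

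Section 2 analyses the formula left after the first branch has assigned a small fraction of the variables. Section 3 studies the typical size of the full tree. Section 4 proves (1). One technical lemma is proved in the Appendix.

## 2. Probabilistic analysis of the first branch

From now on a *random $j$-clause* on a set $V$ of variables consists of $j$ independent uniform literals. A *random formula of type* $(m_1,\dots,m_k)$ has $m_j$ random $j$-clauses for each $j$, all independent. We draw $F(n,m)$ in this way too, which does not change $r_k$ [13, Section 3.1]. When $m=O(n)$, the probability that no clause repeats a variable is bounded away from zero. Hence whatever we prove w.h.p. also holds w.h.p. in the model of Section 1.

We use the Efron–Stein inequality in the form $\operatorname{Var}X\le\sum_e E(X-X_e)^2$, where $e$ runs over the clauses and $X_e$ does not depend on clause $e$.

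Call a partial assignment *closed* if every clause has a true literal or at least two unassigned positions. These are the valid partial assignments of [15]. Unit propagation never leaves a closed extension of its starting point, and if it does not fail it ends at a closed assignment. Therefore *a prefix is a node if and only if it has a closed extension*.

We shall twice use the operation of *deleting a variable*. Let $\ell$ be a literal with variable $v$, and let $F^0$ consist of the clauses of $F$ that do not involve $v$. Take the clauses containing $\bar\ell$ but not $\ell$, and erase $\bar\ell$ from them. Call the resulting *shortened clauses* $A_1,\dots,A_D$, and put $F^h=F^0\wedge A_1\wedge\dots\wedge A_h$. These are formulas on $V\setminus\{v\}$. The *pattern* consists of $\ell$ and the positions holding $\ell$ and $\bar\ell$. If $F$ is random, then given the pattern all remaining literals are independent and uniform on $V\setminus\{v\}$.

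We first determine how many $k$-clauses a shorter clause is worth. Fix $k\ge3$, $0<\theta\le1/2$ and $c_2,\dots,c_{k-1}\ge0$. Put $c_1=0$, $c_k=r_k$ and $W=\theta^{1-k}$, and assume that

$$\gamma:=\frac12\sum_{j=2}^k jc_j\theta^{j-2}<\frac18. \tag{2}$$

The term $j=k$ shows that $kr_k\le W/8$.

A *process* consists of a random formula $H$ of type $(m_1,\dots,m_{k-1},0)$ and a sequence $C_1,\dots,C_M$ of random $k$-clauses. Let $H_t=H\wedge C_1\wedge\dots\wedge C_t$. The *lifetime* $L$ is the number of $t\in\{0,\dots,M-1\}$ for which $H_t$ is satisfiable. For $t<L$, let $q_t$ be the fraction of literals that are false in every solution of $H_t$. Define

$$J_j=E\sum_{t<L}q_t^{\,j}.$$

Adding a random $j$-clause to $H$ lowers $EL$ by exactly $J_j$. Moreover $J_k\le1$, because $J_k$ is the probability that some $C_t$ turns a satisfiable formula into an unsatisfiable one. For $1\le j\le k$ we have $q^j\le\theta^{j-1}q+\theta^{j-k}q^k$, and so

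$$J_j\le\theta^{j-1}(J_1+W). \tag{3}$$

The use of the lifetime together with variable deletion and the Efron–Stein inequality comes from [18], as presented in [13]. There $J_1=O(N^{1/k})$ is shown for $k$-clauses on $N$ variables. We need an explicit bound that is independent of $N$ and allows linearly many short clauses.

**Lemma 1.** *Assume (2), and let $N$ be large. Every process on $N$ variables with $M\le r_kN$ and $m_j\le c_jN$ for $1\le j<k$ satisfies $J_j\le\theta^{j-k}$ for $1\le j\le k$.*

*Proof.* Let $\Lambda=\ln^2N$ and $s_0=\lceil3\log_2N\rceil$. Say that a process has *level* $s$ if it has between $N-s$ and $N$ variables, $M\le r_kN$, and $m_j\le c_jN+s\Lambda$ for $j<k$. We show by downward induction on $s\le s_0$ that at level $s$

$$J_1\le\frac W2(1+m_1)+2^{s-s_0}r_kN. \tag{4}$$

This is trivial for $s=s_0$. Let $s<s_0$, choose a uniform literal $\ell$, and delete its variable $v$ from the whole process. Let $D_0$ be the number of $C_t$ that involve $v$. Let $L^h$ be the lifetime when $A_1,\dots,A_h$ are added to the untouched part of $H$, and the sequence consists of the $M-D_0$ untouched $k$-clauses.

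Removing clauses preserves satisfiability and shifts indices by at most $D_0$, so $L\le L^0+D_0$. An assignment satisfying $\ell$ and all the $A_h$ satisfies every clause involving $v$. So the lifetime after adding $\ell$ to $H$ is at least $L^D$. The loss caused by $\ell$, whose mean is $J_1$, is therefore at most

$$D_0+\sum_{h=1}^D(L^{h-1}-L^h).$$

We have $ED_0\le kr_k+o(1)\le W/8+o(1)$. The event $D>\Lambda$ has probability $o(1/N)$. Some $A_h$ is empty with probability at most $(m_1+1)/N$, since $c_2<1$. On these two events we bound the loss by $M$, which contributes at most $W(1+m_1)/24+o(1)$.

For every other pattern the intermediate processes have level $s+1$. For a clause $e$, put $w_e=\theta^{j-1}$ if $e$ is shortened to length $j\ge1$, and $w_e=0$ otherwise. Let $y_e$ count the other clauses that are shortened to length 1. By (3) and the induction hypothesis, the expected contribution of $e$ given the pattern is at most

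$$w_e\Big(W+\frac W2(1+m_1+y_e)+2^{s+1-s_0}r_kN\Big).$$

The variables $w_e$ and $y_e$ are independent. A $j$-clause loses one literal with probability $(1+o(1))j/(2N)$, and more than one with probability $O(N^{-2})$. Hence $\sum_eEw_e\le\gamma+o(1)\le1/8$ and $Ey_e\le c_2+o(1)\le1$. Altogether, uniformly over the processes considered,

$$J_1\le\frac W8+\frac W{24}(1+m_1)+\frac18\Big(W+\frac W2(2+m_1)+2^{s+1-s_0}r_kN\Big)+o(1).$$

This implies (4).

At level 0 we have $m_1=0$, so $J_1\le W$. Hölder's inequality now gives $J_j\le J_1^{(k-j)/(k-1)}J_k^{(j-1)/(k-1)}\le\theta^{j-k}$. ∎

**Theorem 1.** *Assume (2), and fix $\varepsilon>0$. A random formula on $N$ variables is satisfiable w.h.p., uniformly in its type, if $m_j\le c_jN$ for $1\le j<k$ and*

$$\sum_{j=2}^k\theta^{j-k}m_j\le(r_k-\varepsilon)N.$$

*Proof.* Let $H$ consist of the clauses shorter than $k$, and take $M=\lfloor r_kN\rfloor$. Without $H$ the expected lifetime is $r_kN-o(N)$. Adding the clauses of $H$ one at a time and applying Lemma 1 gives $EL\ge m_k+\varepsilon N-o(N)$. It suffices to prove that $\operatorname{Var}L=o(N^2)$.

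Consider any process covered by Lemma 1. Let $\Delta$ be the loss of lifetime when a random $j$-clause, $2\le j\le k$, is added to $H$. Let $I_t$ indicate that this clause is false in all solutions of $H_t$. Then $\Delta=\sum_{t<L}I_t$, so $\Delta^2\le2\sum_{t<L}I_t(L-t)$.

Given a satisfiable $H_t$, each later $k$-clause contradicts it with probability $q_t^k$. The conditional mean of $L-t$ is thus at most $\min\{M,q_t^{-k}\}\le M^{1-1/k}q_t^{-1}$. It follows that

$$E\Delta^2\le2M^{1-1/k}J_{j-1}=O(N^{1-1/k}).$$

Let $L_e$ be the lifetime with clause $e$ removed. Then $L_e-\Delta\le L\le L_e+1$, where $\Delta$ is the loss when $e$ is put back into $H$. Efron–Stein gives $\operatorname{Var}L=O(N^{2-1/k})$. ∎

In the other direction, a $(k-1)$-clause is worth at least two $k$-clauses.

**Lemma 2.** *Fix $\alpha,\beta>0$ with $2\alpha+\beta>r_k$. A random formula on $N$ variables with $m_{k-1}\ge\alpha N-o(N)$ and $m_k\ge\beta N-o(N)$ is unsatisfiable w.h.p.*

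*Proof.* Let $P(x,y)$ be the probability of satisfiability when the numbers of $(k-1)$-clauses and $k$-clauses are independent Poisson variables with means $x$ and $y$. Let $q\le1/2$ be the fraction of literals false in all solutions, with $q=0$ if there is no solution. Then

$$\partial_xP=-Eq^{k-1}\le-2Eq^k=2\partial_yP.$$

Hence $P(x,y)\le P(0,2x+y)$. Take $(x,y)=(1-\varepsilon)(\alpha N,\beta N)$ with $\varepsilon$ small, and use monotonicity and the concentration of Poisson variables. ∎

We now turn to the first branch of the search on $F=F(n,m)$, where $m\le2^kn$. Fix an integer $g$ with $2\le g<k$, and a constant $a>0$ with

$$3k^26^ka^{k-g}\le1. \tag{5}$$

Let $U_0$ be the set of the first $i=\lfloor an\rfloor$ variables. Starting from $U=U_0$, repeatedly *absorb* a clause that has fewer than $g$ positions outside $U$, and add its variables to $U$. Let $\Gamma$ be the final set of absorbed clauses and $U$ the final set of variables. Neither depends on the order of absorption. Given $\Gamma$ (the indices and contents of its clauses), the other clauses are independent and uniform among those with at least $g$ positions outside $U$.

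The *incidence graph* of $\Gamma$ joins each clause to its variables, with one edge for each position. Call $\Gamma$ *good* if $|\Gamma|\le an/k^2$ and no component of this multigraph has more edges than vertices.

**Lemma 3.** *W.h.p. $\Gamma$ is good. If it is good, a prefix of length at most $i$ is a node of $F$ if and only if it extends to an assignment of $U$ that satisfies $\Gamma$.*

*Proof.* Call a set of clauses *self-contained* if the absorption process, run on that set alone, absorbs all of it. The first $s$ absorbed clauses form such a set, and so does each component of $\Gamma$.

Read the $ks$ positions of $s$ specified clauses in order, where $ks\le an$. Each position repeats an earlier variable, holds a new variable of $U_0$, or holds a new variable outside $U_0$. The first two kinds have conditional probabilities at most $ks/n$ and $a$. A self-contained set has at most $(g-1)s$ positions of the third kind. So the expected number of self-contained sets of size $s$ with at least $h$ repeats is at most

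$$\Big(\frac{e2^kn}s\Big)^s3^{ks}a^{(k-g+1)s}\Big(\frac{ks}{an}\Big)^h. \tag{6}$$

For $s=\lceil an/k^2\rceil$ and $h=0$, this is at most $(e/3)^s=o(1)$ by (5). A component with $s$ clauses and more edges than vertices has at least $s+1$ repeats. For $h=s+1$, (6) is at most $(e/3)^sks/(an)$, and the sum over $s$ is $O(1/n)$. Thus $\Gamma$ is good w.h.p.

An assignment of $U$ satisfying $\Gamma$ is closed for $F$, because $g\ge2$. Conversely, take a closed extension of a node. Each clause of $\Gamma$ that it does not satisfy has at least two unassigned positions. No subgraph of the incidence graph has more edges than vertices, so any $s$ of these clauses contain at least $s$ unassigned variables. By Hall's theorem each can be satisfied by a variable of its own. ∎

Suppose that $\Gamma$ is good. The empty prefix is a node, so $\Gamma$ is satisfiable. Let $\pi$ be the lexicographically first assignment of $U$ satisfying $\Gamma$, and let $\tau$ be its restriction to $U_0$. By Lemma 3 every node shorter than $i$ has a child, so the search descends directly to $\tau$. Let $Z_\tau$ be the number of nodes extending $\tau$. Then

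$$T\le i+Z_\tau\ \text{ if $\tau$ extends to a solution},\qquad T\ge Z_\tau\ \text{ otherwise}. \tag{7}$$

Put $u=|U|/n$, so that $u\le a(1+(g-1)/k^2)\le2a$. Let $F|\pi$ be obtained by removing the clauses satisfied by $\pi$ and erasing the false literals. Given $\Gamma$ and its own type, $F|\pi$ is a random formula on $N=(1-u)n$ variables. It has no clauses shorter than $g$, and w.h.p.

$$m_j=\frac{m-|\Gamma|}{P_g}\binom kj\Big(\frac u2\Big)^{k-j}(1-u)^j+o(n)\qquad(g\le j\le k), \tag{8}$$

where $P_g=\Pr(\mathrm{Bin}(k,1-u)\ge g)$.

**Lemma 4.** *Let $k\ge3$ and $m/n\to r<r_k$. Let $a>0$ satisfy (5) with $g=2$, and put $\psi=1-k(2a)^{k-1}$. Suppose that for some $0<\theta\le1/2$,*

$$kr_k(\theta+a)^{k-1}<\frac{\theta\psi}4\qquad\text{and}\qquad r\big(1+a(\theta^{-1}-2)\big)^k<r_k(1-2a)\psi. \tag{9}$$

*Then w.h.p. $T\le2^{-an/2}Z$.*

*Proof.* Condition on a good $\Gamma$, and note that $P_2\ge\psi$. Put $c_j=r_k\binom kja^{k-j}/\psi$ for $2\le j<k$. By (8), w.h.p. $m_j\le c_jN$ for these $j$. Condition (2) holds because $\gamma\le kr_k(\theta+a)^{k-1}/(2\theta\psi)<1/8$. Also, for some fixed $\varepsilon>0$,

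$$\sum_j\theta^{j-k}m_j\le\frac{rn}\psi\Big(1-u+\frac u{2\theta}\Big)^k+o(n)\le(r_k-\varepsilon)N.$$

By Theorem 1, w.h.p. $F|\pi$ is satisfiable, so $\tau$ extends to a solution.

We bound $Z_\tau$ by a symmetry argument in the spirit of Knuth's estimator [14]. Let $Y$ be the set of variables of $U_0$ that do not occur in $\Gamma$. Then $|Y|\ge i-an/k\ge2an/3-1$. Changing $\tau$ on the subsets of $Y$ gives $2^{|Y|}$ nodes with disjoint subtrees. Negating such a subset throughout $F$ preserves $\Gamma$, $Z$ and the conditional law of $F$, and it permutes these subtrees. Hence $E(Z_\tau/Z\mid\Gamma)\le2^{-|Y|}$.

By Markov's inequality, (7) and $Z\ge2^{|Y|}$, w.h.p. $T\le2n2^{-|Y|}Z\le2^{-an/2}Z$. ∎

## 3. The typical number of nodes in the full search tree

In this section $k$ is a sufficiently large constant. A single clause can remove almost all the nodes of a formula, so the concentration of $\ln Z$ and its continuity in $r$ both need proof. For a formula $F$ on an ordered set of at most $n$ variables, and a literal $\ell$, put

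$$f(F)=\ln\max\{Z(F),2^{0.999n}\},\qquad b(\ell)=f(F)-f(F\wedge\ell).$$

Adding clauses cannot increase $Z$, so $0\le b(\ell)\le n$.

**Lemma 5.** *For large $n$, every such formula has the following properties.*

*(a) If a clause $A$ contains $\ell$, then $f(F)-f(F\wedge A)\le b(\ell)$.*

*(b) At most a fraction $1/50$ of the literals have $b(\ell)>\ln4$.*

*(c) When the variable of $\ell$ is deleted, $Z(F)\le3Z(F^0)$ and $Z(F\wedge\ell)\ge Z(F^D)$.*

*Proof.* (a) An assignment closed for $F\wedge\ell$ makes $\ell$ true, so it is closed for $F\wedge A$.

(b) We may assume $Z(F)>2^{0.999n}$, since otherwise $b$ vanishes. If $b(\ell)>\ln4$, then fewer than a quarter of the nodes set $\ell$ true. Let $B$ be a maximal set of such literals on distinct variables. By Markov's inequality, at least a quarter of the nodes set at most $|B|/3$ literals of $B$ true.

Complete each of these nodes to a full assignment, making the unassigned literals of $B$ false. This map is at most $(n+1)$-to-one. Hoeffding's inequality gives

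$$\tfrac14\,2^{0.999n}\le(n+1)2^ne^{-|B|/18}.$$

Thus $|B|\le0.013n$. Since $F$ has at least $0.999n-1$ variables, the claim follows.

(c) Forgetting the deleted variable maps nodes of $F$ to nodes of $F^0$, at most three to one. Setting $\ell$ true turns an assignment closed for $F^D$ into one closed for $F\wedge\ell$, and this gives an injection on nodes. ∎

Call a random formula *admissible* if it has between $3n/4$ and $n$ variables and its type satisfies

$$m_1=m_2=m_3=0,\qquad m_4+\dots+m_{k-1}\le50^{-k}n,\qquad m_k\le2^kn. \tag{10}$$

Lemma 8 in the Appendix states that $Eb(\ell)^2\le5^k$ for an admissible formula and a uniform literal. Removing a clause preserves admissibility. So Lemma 5(a) and Efron–Stein give, for admissible $F$ and an independent nonempty random clause $A$,

$$E\big(f(F)-f(F\wedge A)\big)\le Eb(\ell)\le3^k,\qquad\operatorname{Var}f(F)=O(n). \tag{11}$$

Define

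$$\eta=\frac{5\ln k}k,\qquad\varphi(m)=\frac1nEf(F(n,m)),\qquad\omega_n=\varphi(\lfloor r_kn\rfloor).$$

**Lemma 6.** *Uniformly for $m\le2^kn$, w.h.p. $Z(F(n,m))\ge2^{(1-\eta)n}$ and $\frac1n\ln Z(F(n,m))=\varphi(m)+o(1)$. In particular $(1-\eta)\ln2-o(1)\le\omega_n\le\ln2+o(1)$.*

*Proof.* We use the not-all-equal second moment of Achlioptas and Moore [2]. Let $i=\lceil(1-0.8\eta)n\rceil$. A clause has at least $k-1$ positions among the first $i$ variables with probability at most $k(i/n)^{k-1}\le2k^{-3}$. So w.h.p. the number $m'$ of such clauses is at most $2^kn/k^2$. Condition on which positions lie among these variables, and keep the first $k-1$ such positions in each of the $m'$ clauses.

Let $S$ count the prefixes of length $i$ that give every kept clause both a true and a false literal. These prefixes are closed, so $Z\ge S$. With $\nu=2^{2-k}$,

$$ES=2^i(1-\nu)^{m'}\ge2^ie^{-8n/k^2}\ge2\cdot2^{(1-0.9\eta)n}.$$

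Two prefixes that agree on a fraction $(1+z)/2$ of their variables both pass a kept clause with probability

$$1-2\nu+\nu\Big[\Big(\frac{1+z}2\Big)^{k-1}+\Big(\frac{1-z}2\Big)^{k-1}\Big]\le(1-\nu)^2+\nu z^2\le(1-\nu)^2e^{2\nu z^2}.$$

Since $2\nu m'\le i/4$, we get $ES^2/(ES)^2\le Ee^{iz^2/4}\le\sqrt2$, where $z$ is now the mean of $i$ independent uniform signs. The Paley–Zygmund inequality gives $\Pr(S\ge ES/2)\ge1/6$.

By (11), w.h.p. $f$ lies within $n^{2/3}$ of its mean. Hence $\varphi(m)\ge(1-0.9\eta)\ln2-o(1)$. As $\eta<0.001$, w.h.p. $f=\ln Z$, and the claims follow. ∎

**Lemma 7.** *If $m/n\to r$ and $m'/n\to r'$, where $0<r\le r'<2^k$, then*

$$|\varphi(m)-\varphi(m')|\le7\eta\ln(r'/r)+o(1).$$

*Proof.* Let $rn/2\le t<2^kn$ and $F=F(n,t)$. Let $\Delta$ be the decrease of $f$ when a random $k$-clause is added. It suffices to show that $E\Delta\le7\eta n/t$ for large $n$, uniformly in $t$, and then to sum over $t$.

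For a partial assignment $\rho$, let $\lambda(\rho)$ be the probability that a random $k$-clause has no true literal and at most one unassigned position. Then $\rho$ is closed for $F$ with probability $(1-\lambda(\rho))^t$.

Call a node *exceptional* if it is shorter than $(1-2\eta)n$, or if it has a closed extension with $\lambda>3\eta n/t$. There are at most $2^{(1-2\eta)n+1}$ short nodes. The expected number of the other exceptional nodes is at most

$$(n+1)\,2^n(3/2)^{2\eta n}e^{-3\eta n}=o(2^{(1-2\eta)n}).$$

By Lemma 6, w.h.p. only a fraction $o(1)$ of the nodes are exceptional. A node survives the new clause whenever one of its closed extensions stays closed. So the fraction $\chi$ of nodes destroyed satisfies $E\chi\le3\eta n/t+o(1)$.

We have $\chi\ge1-e^{-\Delta}$, which gives $\Delta\le2\chi$ when $\Delta\le\ln4$. When $\Delta>\ln4$, Lemma 5(a) shows that $\Delta$ is at most the value of $b$ at the first literal, and that $b>\ln4$ at the other $k-1$ literals. By Lemma 5(b) and (11),

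$$E\Delta\le6\eta n/t+50^{1-k}3^k+o(1)\le7\eta n/t,$$

since $n/t\ge2^{-k}$ and $k$ is large. ∎

## 4. Main results

Throughout this section $T$ and $Z$ refer to $F(n,m)$, and $m/n\to r\in[0,\infty)$.

**Theorem 2.** *For every $k\ge3$ there is $c>0$ such that, if $r<r_k$, then w.h.p. $T\le e^{-c(r_k-r)n}Z$.*

*Proof.* Fix $\theta\in(0,1/2]$ with $kr_k\theta^{k-2}<1/8$, and put $a=\kappa(r_k-r)$. If $\kappa=\kappa(k)>0$ is small, then (5) with $g=2$ and the first inequality of (9) hold. The second has the form $r(1+O(a))<r_k$, with a constant depending only on $k$, so it holds too. Now apply Lemma 4. ∎

Above the threshold $T=Z$ w.h.p. So, for every $k\ge3$, an exponential saving from stopping at the first solution begins exactly at $r_k$. For large $k$ this saving exceeds the growth of the full tree.

**Theorem 3.** *For every sufficiently large $k$, every $r\ge0$ and every $\varepsilon>0$, w.h.p.*

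$$\frac1n\ln T\le\omega_n-4^{-k}\min\{1,|r-r_k|\}+\varepsilon.$$

*Proof.* We treat the two sides of the threshold separately.

**Case 1.** Suppose $r<r_k$. Put $\delta=\min\{1,\ln(r_k/r)\}$, with $\delta=1$ if $r=0$. W.h.p.

$$\frac1n\ln Z\le\omega_n+7\eta\delta+o(1). \tag{12}$$

This follows from Lemmas 6 and 7 when $\delta<1$, and from Lemma 6 and $Z\le2^{n+1}$ when $\delta=1$.

We apply Lemma 4 with

$$a=\frac\delta{10\sqrt k},\qquad\theta=\frac12-\frac1{\sqrt k}.$$

The following estimates hold for large $k$, uniformly in $\delta\in(0,1]$. Condition (5) is immediate. The first inequality of (9) holds because its left side is at most $2k(1-1.8/\sqrt k)^{k-1}$, which tends to 0. For the second, $\theta^{-1}-2\le5/\sqrt k$ gives

$$r\big(1+a(\theta^{-1}-2)\big)^k\le re^{\delta/2}\le r_ke^{-\delta/2},$$

while $(1-2a)\psi\ge1-3a\ge e^{-\delta/4}$.

Lemma 4 and (12) now show that w.h.p.

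$$\frac1n\ln T\le\omega_n+\delta\Big(\frac{35\ln k}k-\frac{\ln2}{20\sqrt k}\Big)+o(1)\le\omega_n-\frac\delta{40\sqrt k}+o(1).$$

Since $\delta\ge(r_k-r)/r_k\ge2^{-k}(r_k-r)$, the claim follows.

**Case 2.** Suppose $r\ge r_k$. Let $F_0$ consist of the first $m_0=\min\{m,\lfloor r_kn\rfloor\}$ clauses. A prefix of length at least $n/2$ falsifies each later clause with probability at least $4^{-k}$. By Markov's inequality given $F_0$, w.h.p.

$$T\le Z\le2^{n/2+1}+ne^{-4^{-k}(m-m_0)}Z(F_0). \tag{13}$$

By Lemmas 6 and 7, w.h.p. $\frac1n\ln Z(F_0)=\omega_n+o(1)$. Since $\omega_n-4^{-k}>\frac12\ln2$ for large $n$, the claim follows. ∎

It remains to show that the exponent $\omega_n$ is attained. This needs an argument even at $r=r_k$, where the formula may be satisfiable.

**Theorem 4.** *For every sufficiently large $k$ there is $C$ such that, for every $r\ge0$ and $\varepsilon>0$, w.h.p.*

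$$\frac1n\ln T\ge\omega_n-C|r-r_k|-\varepsilon.$$

*Proof.* Since $T\ge1$ and $\omega_n\le1$, it suffices to treat $|r-r_k|<a_0$, where $a_0=a_0(k)>0$ is small. Constants in $O(\cdot)$ depend only on $k$ in this proof.

**Case 1.** Suppose $r>r_k$. Then $T=Z$ w.h.p., and Lemmas 6 and 7 apply.

**Case 2.** Suppose $r\le r_k$. Fix $a$ with $r_k-r<a\le a_0$. Use the construction of Section 2 with $g=4$, and condition on a good $\Gamma$. Put $\bar u=a(1+3/k^2)$, so that $u\le\bar u$.

We first show that w.h.p. $\tau$ does not extend to a solution. Keep the clauses lying entirely outside $U$. Keep also those with $k-1$ positions outside $U$ and one literal falsified by $\tau$, and erase that literal. Any solution extending $\tau$ satisfies the resulting random formula on $N=(1-u)n$ variables. W.h.p. its type meets the bounds of Lemma 2 with

$$\alpha=\Big(r-\frac a{k^2}\Big)\frac{ka}2(1-\bar u)^{k-2},\qquad\beta=\Big(r-\frac a{k^2}\Big)(1-\bar u)^{k-1}.$$

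For large $k$ and small $a_0$,

$$2\alpha+\beta=\Big(r-\frac a{k^2}\Big)\big(1+ka-(k-1)\bar u+O(a^2)\big)\ge r\Big(1+\frac a2\Big)\ge r+a>r_k.$$

Lemma 2 and (7) give $T\ge Z_\tau$ w.h.p.

Next, $Z_\tau\ge Z(F|\pi)$. To see this, merge a node of $F|\pi$ with $\pi$ and cut the result after the last variable of that node, sending the empty node to $\tau$. This map is injective. Its images are nodes of $F$, because the union of $\pi$ with an assignment closed for $F|\pi$ is closed for $F$.

By (8), w.h.p. $F|\pi$ has $O(a)n$ clauses shorter than $k$, and it has none shorter than 4. So it is admissible if $a_0$ is small. Let $\Phi(N,t)$ be the mean of $f$ for $t$ random $k$-clauses on $N$ variables. By (11) and $m_k\le m$, the mean of $f(F|\pi)$ given its type is at least $\Phi(N,m)-O(a)n$.

To estimate $\Phi(N,m)$, remove the last $n-N$ variables from a fresh copy of $F(n,m)$, together with all clauses involving them. On average at most $kum$ clauses disappear. Lemma 5(c) and (11) give

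$$n\varphi(m)\le un\ln3+3^kkum+\Phi(N,m).$$

Also $\varphi(m)\ge\omega_n-o(1)$, by monotonicity and Lemma 7. The variance bound in (11) now shows that w.h.p. $f(F|\pi)\ge(\omega_n-Ca)n$, with $C=C(k)$.

For small $a_0$ this exceeds $0.999n\ln2$, so $f(F|\pi)=\ln Z(F|\pi)$. Hence w.h.p. $\frac1n\ln T\ge\omega_n-Ca$. Choosing $a\le r_k-r+\varepsilon/C$ completes the proof. ∎

Theorems 3 and 4 together are (1). They also determine the quantity that the experiments measure.

**Theorem 5.** *Let $k$ be sufficiently large, and let $m_n^*$ be any number of clauses that maximizes the median of $T(F(n,m))$. Then $m_n^*/n\to r_k$.*

*Proof.* By Theorem 4, the median at $m=\lfloor r_kn\rfloor$ is at least $e^{(\omega_n-o(1))n}$. Suppose that $m_n^*/n\to r\ne r_k$ along a subsequence. If $r$ is finite, Theorem 3 makes the median at $m_n^*$ exponentially smaller. If $r=\infty$, the same follows from (13) at ratio $r_k+1$, because $T\le Z$ and adding clauses cannot increase $Z$. Either case contradicts the choice of $m_n^*$. ∎

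## 5. Conclusions and future work

For large $k$, the typical cost of ordered DPLL on random $k$-SAT peaks exactly at the satisfiability threshold. The full search tree shrinks as clauses are added, as in the average analysis of Xu and Li [19]. The peak arises because, below the threshold, stopping at the first solution saves more than the larger tree costs. The proof uses the existence of $r_k$ but not its exact value, and it does not compute $\omega_n$.

Several questions remain. Our lower bound on $k$ is very large and has not been optimized. Theorems 1 and 2 hold for all $k\ge3$, but locating the peak for $k=3$ would require much sharper constants. We have not shown that $\omega_n$ converges, or that the exponent increases monotonically throughout the satisfiable phase. We have not treated the mean of $T$, which may be governed by rare instances. Finally, it would be interesting to extend the result to dynamic branching rules and to Model GB with larger domains.

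## Appendix

**Lemma 8.** *Let $k$ be sufficiently large, and let $n$ be large. For every admissible random formula and an independent uniform literal $\ell$, we have $Eb(\ell)^2\le5^k$.*

*Proof.* Put $\Lambda=\ln^2n$, $s_0=\lceil3\log_2n\rceil$ and $\xi=2s_0k\Lambda/n$. For $0\le s\le s_0$, a formula of *level* $s$ is a formula $G=R\wedge Q$ on a set $V$ with $3n/4-s\le|V|\le n$, where:

- $R$ is a random formula on $V$ whose type satisfies (10);
- $Q$ is any fixed formula on a fixed set $X\subseteq V$ with $|X|\le sk\Lambda$.

Note that $|V|\ge n/2$ and $|X|/|V|\le\xi$. Define

$$B_s=\sup E\big[b(\ell)^2\,\mathbf 1\{\text{the variable of $\ell$ is not in }X\}\big],$$

where the supremum is over formulas of level $s$. Clearly $B_{s_0}\le n^2$, and we must bound $B_0$.

Add an independent random $j$-clause, $0\le j\le k$, to a formula of level $s+1$, and let $\Delta$ be the decrease of $f$. By Lemma 5(a), one of the following holds:

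- $\Delta\le\ln4$;
- all the variables of the clause lie in $X$;
- some literal $\ell'$ of the clause has its variable outside $X$, $\Delta\le b(\ell')$, and $b>\ln4$ at the other $j-1$ positions.

Lemma 5(b) therefore gives

$$E\Delta^2\le w(j):=2+n^2\xi^j+j\,50^{1-j}B_{s+1}. \tag{A1}$$

Now take $G$ of level $s<s_0$, fix a literal $\ell$ whose variable is outside $X$, and delete that variable. Only clauses of $R$ are affected. Put $\Delta_h=f(G^{h-1})-f(G^h)$. By Lemma 5(c), $b(\ell)\le\ln3+\sum_h\Delta_h$. The Cauchy–Schwarz inequality gives

$$b(\ell)^2\le(D+1)\Big(2+\sum_{h=1}^D\Delta_h^2\Big).$$

The event $D>\Lambda$ has probability $o(n^{-2})$, so it contributes $o(1)$ to $Eb(\ell)^2$. Suppose $D\le\Lambda$, and condition on the pattern and on $A_1,\dots,A_{h-1}$. Moving these clauses into $Q$, and their variables into $X$, shows that $G^{h-1}$ has level $s+1$. The clause $A_h$ is random and independent of it, so (A1) applies to $\Delta_h$.

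The clauses of $R$ are shortened independently of one another. Given the length to which one particular clause is shortened, the mean of $D+1$ is thus at most $ED+2$. By (10), $ED+2\le K:=k2^{k+1}$. It follows that

$$Eb(\ell)^2\le K\Big(2+E\sum_{h=1}^Dw(|A_h|)\Big)+o(1). \tag{A2}$$

A $j$-clause is shortened to length $j'$ with probability $O(n^{j'-j})$. Every clause of $R$ has length at least 4, and $1/n\le\xi\le1$. Hence

$$E\sum_hn^2\xi^{|A_h|}=O(n^3\xi^4)=o(1).$$

A $j$-clause loses exactly one literal with probability at most $k/n$. By (10),

$$E\sum_h|A_h|\,50^{1-|A_h|}\le k^2\sum_{j=4}^k\frac{m_j}n\,50^{2-j}+O(1/n)\le k^22^{k+1}50^{2-k}.$$

These estimates are uniform over the formulas of level $s$. Substituting them into (A2) gives, for large $k$,

$$B_s\le2K+2K^2+k^34^{k+1}50^{2-k}B_{s+1}+o(1)\le\frac{5^k}3+\frac12B_{s+1}.$$

Iterating from $s_0$ down to 0 yields $B_0\le\frac23\,5^k+2^{-s_0}n^2\le5^k$. ∎
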